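# Dimension-Free Universal Sampling in Kernel Ridge Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many labels kernel ridge regression needs when the training inputs must be chosen before the kernel is known. On an interval, one sampling distribution serves every stationary kernel with a number of labels nearly linear in the effective dimension $s$. Existing multivariate bounds grow exponentially with the input dimension $d$. We determine the high-dimensional cost, up to a logarithm, for products of stationary kernels on the cube. This class contains Gaussian kernels with one length-scale per coordinate. We show that all ridge leverage scores are at most $28s^2$, so that $O(s^2\log s)$ uniformly sampled labels suffice in every dimension. When $d$ is large, every kernel-independent design needs $\Omega(s^2)$ labels. The cost is $s^{1+o(1)}$ if and only if $d=o(\log s)$.

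## 1 Introduction

In experimental design and Gaussian process regression, labels are usually collected before the kernel and its length-scales are selected. For a known kernel of effective dimension $s$, sampling by ridge leverage scores gives a near-best fit from $O(s\log s)$ labels [1, 2]. These scores depend on the kernel. Sampling from the test distribution avoids this dependence, but its cost is governed by the largest score rather than the average one. The same quantity governs the Nyström method with uniform centers [3, 17]. For a normalized kernel and regularization $\lambda$, the general bound on it is $1/\lambda$, which can exceed $s$ by an arbitrary factor.

Avron et al. [2] showed that, on an interval, a single *universal* distribution needs only $O(s\log^2 s)$ labels for every stationary kernel. They left the extension to higher dimensions as an open problem. Erdélyi et al. [9] treated other densities on the line, and expected multivariate versions of their bounds to depend exponentially on the dimension. For sums of $k$ exponentials on a cube, Gao et al. [10] proved a leverage bound of $k^{O(d)}$. The recent extrapolation bounds of Zhang [20] concern one variable.

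The closest dimension-free result is due to Chkifa et al. [5]. They proved that a downward closed polynomial space of dimension $k$ has leverage at most $k^2$ under the uniform measure. Their proof uses exact bounds on Legendre polynomials and does not carry over to kernel eigenfunctions. Even the leading eigenfunction of a Gaussian kernel is non-constant, and a constant lost in each coordinate becomes exponential in $d$.

**Contribution.** We resolve the high-dimensional problem for products of arbitrary one-dimensional stationary kernels.

- The largest leverage score is at most $28s^2$, for every dimension, spectrum and $\lambda$. To our knowledge, no dimension-free bound in terms of $s$ was known, even for Gaussian kernels.
- Consequently, $O(s^2\log s)$ uniform labels suffice under arbitrary misspecification, and so do $O(s^2\log s)$ uniform Nyström centers.
- The exponent 2 is optimal among all kernel-independent designs once $d/\log s\to\infty$, including designs that adapt to the labels.
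- A deliberately shifted training distribution attains $s^{1+o(1)}$ when $d=o(\log s)$. No design does so otherwise.

Without the product structure, the dimension-free cost is at least exponential in $s$. Our proof writes leverage scores as averages over random sets of frequencies, using a determinantal identity whose finite version appears in [7, 15]. This gives a one-dimensional comparison with no constant in its leading term, to which we adapt the induction over coordinates of [5].

**Organization.** Section 2 fixes notation and Section 3 states the problem. Section 4 bounds the leverage scores, and Section 5 derives learning guarantees. Section 6 gives the lower bounds. Proofs are in the appendices.

## 2 Background

Let $\mathcal X=[0,1]^d$. For a kernel $K$ with RKHS $\mathcal H$ and a test distribution $\rho$, write $K_x=K(x,\cdot)$ and
$$\Sigma=\int K_x\otimes K_x\,d\rho(x).$$
The norm of $L^2(\rho)$ is $\|\cdot\|_\rho$. The letters $c,C$ denote positive absolute constants.

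**Assumption 1 (Product kernel).** There are symmetric probability measures $\mu_1,\dots,\mu_d$ on $\mathbb R$ such that
$$K(x,x')=\prod_{i=1}^d\int e^{\mathrm i\omega(x_i-x_i')}\,d\mu_i(\omega).$$

By Bochner's theorem, the factors are arbitrary continuous normalized stationary kernels, such as Matérn, periodic or spectral mixture kernels. The main example is the Gaussian kernel with automatic relevance determination (ARD),
$$K(x,x')=\exp\Big(-\sum_i\kappa_i(x_i-x_i')^2\Big),\qquad \kappa_i\ge0. \tag{1}$$

**Assumption 2 (Test distribution).** We have $\rho=\rho_1\otimes\dots\otimes\rho_d$, where each $\rho_i$ has an almost everywhere positive density on $[0,1]$.

Unless stated otherwise, $\rho$ is uniform.

**Definition 1 (Leverage and effective dimension).** For $\lambda>0$, let
$$\mathcal N_x(\lambda)=\langle K_x,(\Sigma+\lambda)^{-1}K_x\rangle_{\mathcal H}=\sup_{f\ne0}\frac{f(x)^2}{\|f\|_\rho^2+\lambda\|f\|_{\mathcal H}^2}.$$
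The effective dimension is $\mathcal N(\lambda)=\int\mathcal N_x(\lambda)\,d\rho(x)$, and the largest score is $\mathcal N_\infty(\lambda)=\sup_x\mathcal N_x(\lambda)$.

The eigenvalues $\eta_j$ of $\Sigma$ sum to one, and $\mathcal N(\lambda)=\sum_j\eta_j/(\eta_j+\lambda)$.

### 2.1 Classical Setting

The goal is to learn a square-integrable function $g:\mathcal X\to\mathbb R$, which need not belong to $\mathcal H$. The benchmark is
$$\mathcal A_\lambda(g)=\min_{f\in\mathcal H}\big\{\|f-g\|_\rho^2+\lambda\|f\|_{\mathcal H}^2\big\}.$$
Up to constants, attaining error $O(\mathcal A_\lambda(g))$ is the reconstruction problem of [2], where $g$ is a function in $\mathcal H$ plus fixed adversarial noise. When $K$ and $\lambda$ are known, one samples with density proportional to $\mathcal N_x(\lambda)$.

## 3 Universal Sampling Setting

We now require the inputs to be chosen without the kernel.

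**Definition 2 (Universal scheme).** Fix a class $\mathcal K$ of kernels and $s\ge1$. A scheme first queries $g$ at $n$ points of $\mathcal X$. The points may be random and may depend on earlier labels. The scheme then receives $K\in\mathcal K$ and $\lambda>0$ with $\mathcal N(\lambda)\le s$, and returns a function $\hat f$. It is *universal* if, for every fixed $(g,K,\lambda)$, with probability at least $2/3$,
$$\|\hat f-g\|_\rho^2\le2\mathcal A_\lambda(g).$$
We write $n^*(s,d)$ for the smallest such $n$ when $\mathcal K$ is the class in Assumption 1.

Replacing 2 by a larger constant changes only the constants in our results.

### 3.1 Importance-Weighted Estimator

Our upper bounds use independent inputs from a training distribution $\rho^{tr}$. Let $w=d\rho/d\rho^{tr}$. For a closed subspace $\mathcal B\subseteq\mathcal H$, define
$$\hat f_{\mathcal B}=\operatorname*{argmin}_{f\in\mathcal B}\ \frac1n\sum_{j=1}^n w(x_j)\big(y_j-f(x_j)\big)^2+\lambda\|f\|_{\mathcal H}^2. \tag{2}$$
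We take either $\mathcal B=\mathcal H$ or the Nyström space $\mathcal H_m=\operatorname{span}\{K_{\tilde x_1},\dots,K_{\tilde x_m}\}$. The centers $\tilde x_j$ are further independent, unlabeled draws from $\rho^{tr}$.

For $0<\varepsilon\le1$, let $\pi_\varepsilon$ be the distribution with density
$$Z_\varepsilon^{-d}\prod_{i=1}^d\min(x_i,1-x_i)^{\varepsilon-1},\qquad Z_\varepsilon=\frac{2^{1-\varepsilon}}{\varepsilon}.$$
Thus $\pi_1$ is uniform, and smaller values of $\varepsilon$ move mass towards the boundary.

**Computations.** Sampling from $\pi_\varepsilon$ takes $O(d)$ operations per point. Given the kernel values, solving (2) takes $O(n^3)$ operations on $\mathcal H$ and $O(nm^2+m^3)$ on $\mathcal H_m$. No leverage score has to be computed.

## 4 Leverage Scores of Product Kernels

A *Fourier-sparse space* is the complex span $V$ of finitely many functions $t\mapsto e^{\mathrm i\omega t}$ with $\omega\in\mathbb R$. Its leverage under a measure $\nu$ is
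$$\tau_{V,\nu}(t)=\sup_{0\ne f\in V}\frac{|f(t)|^2}{\int|f|^2d\nu}.$$
This equals $\sum_j|\phi_j(t)|^2$ for any orthonormal basis of $V$. We set it to zero when $V=\{0\}$.

**Assumption 3 (One-dimensional bound).** There are $\beta>1$ and functions $h_i:[0,1]\to[1,\infty]$ such that, for every Fourier-sparse $V$, every $i$ and every $t$,
$$\tau_{V,\rho_i}(t)\le h_i(t)(\dim V)^\beta.$$

This assumption involves only the marginals of $\rho$. Our main result transfers it to all product kernels.

**Theorem 1.** *Under Assumptions 1–3, let $s\ge\max\{1,\mathcal N(\lambda)\}$. Then, for every $x\in\mathcal X$,*
$$\mathcal N_x(\lambda)\le C_\beta\,(2s)^\beta\prod_{i=1}^d h_i(x_i).$$
*The constant $C_\beta$ depends only on $\beta$, and one may take $C_\beta=7$ for $\beta\le2$.*

The proof is in Appendix B. A dimension-free conclusion needs $h_i\equiv1$. The inequalities of Kós [12] and Erdélyi [8] give $\tau_{V,\nu}\le C(\dim V)^2$ with $C>1$, so Appendix A proves the version with constant one. The second bound below is known [4, 8].

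**Proposition 1.** *If $\nu$ is uniform on $[0,1]$ and $V$ is Fourier-sparse of dimension $k$, then*
$$\tau_{V,\nu}(t)\le\min\Big\{k^2,\ \frac{k}{\min(t,1-t)}\Big\}.$$

**Corollary 1.** *Under Assumptions 1 and 2, let $s\ge\max\{1,\mathcal N(\lambda)\}$.*

*(a) If $\rho$ is uniform, then $\mathcal N_\infty(\lambda)\le28s^2$.*

*(b) If $\rho$ is uniform and $\rho^{tr}=\pi_\varepsilon$, then $w(x)\mathcal N_x(\lambda)\le28Z_\varepsilon^d\,s^{1+\varepsilon}$ almost everywhere.*

*(c) If every marginal density is at least $b\in(0,1]$, then $\mathcal N_\infty(\lambda)\le C_\beta(2s)^\beta$ with $\beta=2+\log_2(1/b)$.*

Part (c) is independent of $d$, although the joint density can be as small as $b^d$.

## 5 Statistical Guarantees

We also allow random noise, with $\mathbb E[y\mid x]=g(x)$ and $\operatorname{Var}(y\mid x)\le\sigma^2$. The next theorem follows the usual covariance concentration argument [11, 17]. For part (b), as in [6], we use that weighting the centers does not enlarge their span.

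**Theorem 2.** *Let $K$ be a bounded continuous kernel, $s\ge\max\{1,\mathcal N(\lambda)\}$ and $0<\delta<1/2$. Suppose that $L\ge1$, that $w(x)\mathcal N_x(\lambda)\le L$ almost surely, and that $n\ge CL\log(2s/\delta)$.*

*(a) With probability at least $1-\delta$,*
$$\|\hat f_{\mathcal H}-g\|_\rho^2\le\Big(1+\frac{8L}{n\delta}\Big)\mathcal A_\lambda(g)+\frac{8\sigma^2}{n\delta}\int w(x)\mathcal N_x(\lambda)\,d\rho(x).$$

*(b) If also $m\ge CL\log(2s/\delta)$, then with probability at least $1-2\delta$ the same bound holds for $\hat f_{\mathcal H_m}$, with $2\mathcal A_\lambda(g)$ in place of $\mathcal A_\lambda(g)$.*

Taking $\sigma=0$ and $\delta=1/3$, and applying Corollary 1(b), gives universal schemes.

**Corollary 2.** *For all $d\ge1$, $s\ge1$ and $0<\varepsilon\le1$,*
$$n^*(s,d)\le CZ_\varepsilon^d\,s^{1+\varepsilon}\log(2s).$$
*The choices $\varepsilon=1$ and, when $d\le\log s$, $\varepsilon=d/\log s$ give respectively*
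$$n^*(s,d)\le Cs^2\log(2s),\qquad n^*(s,d)\le C\Big(\frac{2e\log s}{d}\Big)^d s\log(2s). \tag{3}$$

**Example 1.** Consider (1) with $\kappa_i=i^{-10}$. Then $\mathcal N(\lambda)\le C\lambda^{-1/9}$ in every dimension (Appendix C). Suppose $g\in\mathcal H$, sample uniformly, and take $\lambda=n^{-9/10}$. Theorem 2 gives squared error $O(n^{-9/10})$ with $m=O(n^{1/5}\log n)$ centers. The general bound $\mathcal N_\infty(\lambda)\le1/\lambda$ would call for order $n^{9/10}\log n$ centers.

## 6 Lower Bounds

The following bound applies to every scheme in Definition 2, with no restriction on the estimator.

**Theorem 3.** *Let $k\ge1$ and $p\ge0$ be integers with $d>pk^2$ and $s\ge12(6k)^p$. Every universal scheme for the ARD Gaussian kernels (1) uses*
$$n\ge c\,s\,(k/480)^p$$
*labels.*

**Corollary 3.** *Let $s\to\infty$, with $d$ depending on $s$.*

*(a) If $d\ge s^2$, then $cs^2\le n^*(s,d)\le Cs^2\log s$.*

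*(b) If $d/\log s\to\infty$, then $n^*(s,d)=s^{2+o(1)}$.*

*(c) We have $n^*(s,d)=s^{1+o(1)}$ if and only if $d=o(\log s)$.*

*The same statements hold for the smaller class (1).*

In high dimension, choosing the inputs without knowing the length-scales therefore has essentially the same worst-case cost as passive sampling. The last result shows that the upper bound fails when the relevant directions need not be coordinate axes.

**Proposition 2.** *For $s\ge3$ and $d$ sufficiently large in terms of $s$, every universal scheme for the kernels $\exp(-\langle v,x-x'\rangle^2)$, $v\in\mathbb R^d$, uses at least $c2^s$ labels.*

## 7 Conclusions and Future Work

For products of stationary kernels, the largest leverage score is at most quadratic in the effective dimension, whatever the number of variables. This makes uniform sampling optimal, up to a logarithm, among kernel-independent designs in high dimension.

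Three questions remain. We do not know whether the logarithm in Corollary 3(a) is necessary. We have not determined the exact exponent when $d$ is proportional to $\log s$. Finally, our proof does not cover non-product kernels with one length-scale per coordinate, such as a Matérn function of a weighted Euclidean distance.

## A Fourier-sparse leverage scores

**Proof of Proposition 1.** Norms in this proof are those of $L^2[0,1]$. We derive a differential inequality for the endpoint leverage as a function of the frequencies, and apply it near a maximum.

*Setup.* For $\alpha\in\mathbb C^k$, let $V_\alpha$ be the solution space of $\prod_j(\partial_t-\alpha_j)f=0$. Let $\tau_0(\alpha)$ and $\tau_1(\alpha)$ be its leverages at $0$ and $1$. The fundamental solutions depend analytically on $\alpha$. Hence both leverages are smooth, including at points where exponents coincide.

For an orthonormal basis $(\phi_l)$ of $V_\alpha$,
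$$\tau_1(\alpha)-\tau_0(\alpha)=\sum_l\int_0^1(|\phi_l|^2)'\,dt=2\operatorname{Re}\operatorname{Tr}(\partial_t|_{V_\alpha})=2\sum_j\operatorname{Re}\alpha_j.$$
The isometry $f\mapsto\overline{f(1-\cdot)}$ maps $V_\alpha$ onto $V_{-\bar\alpha}$, so $\tau_1(\alpha)=\tau_0(-\bar\alpha)$. Writing $\alpha=\xi+\mathrm i\omega$ and differentiating gives
$$\partial\tau_0/\partial\xi_j=-1\qquad\text{at }\xi=0. \tag{4}$$

*A differential inequality.* Put $\tau(\omega)=\tau_0(\mathrm i\omega)$ and suppose the $\omega_j$ are distinct. Let $a(t)=\sum_jc_je^{\mathrm i\omega_jt}$ represent evaluation at zero, so that $f(0)=\int f\bar a$ on $V_{\mathrm i\omega}$ and $\|a\|^2=\tau$. Define
$$z_j=c_j\int_0^1t\,e^{\mathrm i\omega_jt}\,\overline{a(t)}\,dt.$$
For distinct exponents, $\tau_0(\alpha)$ is the maximum of $2\operatorname{Re}f(0)-\|f\|^2$ over the coefficients of $f\in V_\alpha$. At $\alpha=\mathrm i\omega$ the unique maximizer is $a$. We may therefore differentiate with the coefficients held fixed, which gives
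$$d\tau_0=-2\operatorname{Re}\sum_jz_j\,d\alpha_j.$$
With (4), this yields $2z_j=1+\mathrm i\,\partial_j\tau$. It also yields, after integration by parts,
$$\omega\cdot\nabla\tau=-2\operatorname{Re}\int_0^1t\,a'\bar a\,dt=\tau-|a(1)|^2. \tag{5}$$

The function $b(t)=\overline{a(1-t)}$ lies in $V_{\mathrm i\omega}$, and its coefficients have moduli $|c_j|$. The product $b\bar a$ is symmetric about $1/2$. Therefore
$$|a(1)|=|b(0)|=\Big|\int_0^1 b\bar a\,dt\Big|=2\Big|\int_0^1 t\,b\bar a\,dt\Big|\le2\sum_j|z_j|=\sum_j\sqrt{1+(\partial_j\tau)^2}.$$
Combining this with (5) and Cauchy–Schwarz,
$$\tau\le k^2+k|\nabla\tau|^2+\omega\cdot\nabla\tau. \tag{6}$$
By continuity, (6) holds on all of $\mathbb R^k$.

*The endpoint bound.* By Proposition 7 and continuity, $\tau$ is bounded. So, for $\zeta>0$, the function $\tau(\omega)-\zeta\log(1+|\omega|^2)$ attains its maximum. There,
$$\nabla\tau=\frac{2\zeta\omega}{1+|\omega|^2},\qquad|\nabla\tau|\le\zeta,\qquad\omega\cdot\nabla\tau\le2\zeta.$$
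Applying (6) at the maximizer shows that, for every $\omega$,
$$\tau(\omega)-\zeta\log(1+|\omega|^2)\le k^2+k\zeta^2+2\zeta.$$
Letting $\zeta\to0$ gives $\tau\le k^2$.

*Interior points.* Rescale the endpoint bound to $[0,t]$ and $[t,1]$. For $f\in V$ this gives
$$t|f(t)|^2\le k^2\int_0^t|f|^2,\qquad(1-t)|f(t)|^2\le k^2\int_t^1|f|^2.$$
Their sum is the first claim.

For the second, let $u=\min(t,1-t)>0$. The leverage of $V$ under Lebesgue measure on $[0,u]$ integrates to $k$. Hence some $y\in[0,u]$ satisfies $|f(y)|^2\le(k/u)\int_0^u|f|^2$ for all $f\in V$. Apply this to $f(\cdot+t-y)\in V$, and note that $[0,u]+t-y\subseteq[0,1]$. ∎

## B Main proofs

The proof of Theorem 1 rests on three propositions. The first two concern a single factor. In them, $d=1$, the eigenvalues of $\Sigma$ are $\theta_1\ge\theta_2\ge\dots$ (padded with zeros if necessary), and
$$p_k(u)=\frac{\theta_k}{\theta_k+u}.$$
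Throughout, $\Delta_k=k^\beta-(k-1)^\beta$, which is increasing in $k$.

**Proposition 3 (Random frequencies).** *For each $u>0$ there is a random Fourier-sparse space $V$ such that*
$$\mathcal N_t(u)=\mathbb E\,\tau_{V,\rho}(t)\qquad\text{for all }t\in[0,1].$$
*Its dimension is distributed as a sum of independent Bernoulli variables with means $p_k(u)$.*

*Proof.* Let $\nu$ be a finite measure on $[0,1]$, put $\Sigma_\nu=\int K_t\otimes K_t\,d\nu(t)$, and write $e_\omega(t)=e^{\mathrm i\omega t}$. Let $G_\nu(\omega_1,\dots,\omega_k)$ be the Gram matrix of $e_{\omega_1},\dots,e_{\omega_k}$ in $L^2(\nu)$.

The integral operator of $K$ on complex $L^2(\nu)$ is $\int e_\omega\otimes e_\omega\,d\mu(\omega)$. It has the same nonzero eigenvalues as $\Sigma_\nu$. Taking traces of its exterior powers gives the Fredholm expansion
$$\det(I+z\Sigma_\nu)=\sum_{k\ge0}\frac{z^k}{k!}\int\det G_\nu\,d\mu^{\otimes k}. \tag{7}$$

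Draw $(k,\omega_1,\dots,\omega_k)$ from the law proportional to $\frac{u^{-k}}{k!}\det G_\rho\,d\mu^{\otimes k}$, and let $V$ be the span of the $e_{\omega_j}$. The frequencies are almost surely distinct, so $\dim V=k$. By (7),
$$\mathbb E z^{\dim V}=\frac{\det(I+z\Sigma/u)}{\det(I+\Sigma/u)}=\prod_j\big(1-p_j(u)+zp_j(u)\big).$$
This identifies the law of the dimension.

Now take $\nu=\rho+\delta_t$. The rank-one determinant formula gives
$$\det(I+\Sigma_\nu/u)=\big(1+\mathcal N_t(u)\big)\det(I+\Sigma/u),$$
$$\det G_\nu=\big(1+\tau_{V,\rho}(t)\big)\det G_\rho.$$
In the second identity, $G_\rho$ is invertible for distinct frequencies because $\rho$ has a density. For repeated frequencies both sides vanish. Substituting into (7) with $z=1/u$ proves the claim. ∎

**Proposition 4 (One-dimensional comparison).** *Under Assumption 3, for every integer $\ell\ge1$ and every $u>0$,*
$$\mathcal N_t(u)\le h(t)\Big[\sum_{k\le\ell}\Delta_k\,p_k(u)+C_\beta\,\ell^{\beta-1}\,\frac{\sum_{k>\ell}\theta_k}{u}\Big].$$
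*Here $C_\beta\ge1$ depends only on $\beta$, and $C_\beta=7$ is valid for $\beta\le2$.*

*Proof.* Put $y=\sum_{k>\ell}\theta_k/u$, and first suppose $y\le\ell$. Let $B_k$ be independent Bernoulli variables with means $p_k(u)$. Write $S_k=\sum_{j\le k}B_j$ and $T=\sum_{j>\ell}B_j$. Proposition 3 and Assumption 3 give $\mathcal N_t(u)\le h(t)\,\mathbb ES_\infty^\beta$. By telescoping and independence,
$$\mathbb ES_\infty^\beta=\sum_kp_k(u)\,\mathbb E\big[(S_{k-1}+1)^\beta-S_{k-1}^\beta\big].$$
For $k\le\ell$, the bracket is at most $\Delta_k$, since $S_{k-1}\le k-1$. For $k>\ell$, it is at most $\beta(\ell+1+T)^{\beta-1}$.

We have $\mathbb ET\le y\le\ell$, and so
$$\mathbb Ee^{T/\ell}\le\exp\big(y(e^{1/\ell}-1)\big)\le e^{e-1}.$$
It follows that $\beta\,\mathbb E(\ell+1+T)^{\beta-1}\le c_\beta\ell^{\beta-1}$ for a constant $c_\beta$. For $\beta\le2$, Jensen's inequality allows $c_\beta=6$. Since $\sum_{k>\ell}p_k(u)\le y$, the claim holds in this case with constant $c_\beta$.

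If $y>\ell$, put $v=uy/\ell>u$. The first case applies at $v$ and gives $\mathcal N_t(v)\le h(t)(1+c_\beta)\ell^\beta$. The map $u\mapsto u\,\mathcal N_t(u)$ is nondecreasing, so
$$\mathcal N_t(u)\le\frac y\ell\,\mathcal N_t(v)\le h(t)(1+c_\beta)\ell^{\beta-1}y.$$
Take $C_\beta=1+c_\beta$. ∎

**Proposition 5 (Monotone sequences).** *If $a_1,\dots,a_\ell$ and $b_1,\dots,b_\ell$ are nonnegative and nonincreasing, then*
$$\sum_k\Delta_ka_k^{\beta-1}b_k\le\Big(\sum_ka_k\Big)^{\beta-1}\sum_kb_k.$$

*Proof.* The sequence $b$ is a nonnegative combination of indicators of initial segments. It therefore suffices to prove, for each $j\le\ell$, that
$$\sum_{k\le j}\Delta_ka_k^{\beta-1}\le j\Big(\sum_{k\le j}a_k\Big)^{\beta-1}. \tag{8}$$

For $\beta\le2$, Chebyshev's sum inequality and then Jensen's inequality give
$$\sum_{k\le j}\Delta_ka_k^{\beta-1}\le j^\beta\cdot\frac1j\sum_{k\le j}a_k^{\beta-1}\le j^\beta\Big(\frac1j\sum_{k\le j}a_k\Big)^{\beta-1},$$
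which is (8).

For $\beta>2$, the expression $(\sum_{k\le j}\Delta_k|a_k|^{\beta-1})^{1/(\beta-1)}$ is a norm. For $i\le j$, the indicator of $\{1,\dots,i\}$ has norm $i^{\beta/(\beta-1)}\le i\,j^{1/(\beta-1)}$. Write $(a_1,\dots,a_j)$ as a nonnegative combination of these indicators. The triangle inequality gives (8). ∎

**Proof of Theorem 1.** Define
$$r(\lambda)=\#\{j:\eta_j\ge\lambda\},\qquad M(\lambda)=\sum_j\min\{1,\eta_j/\lambda\}.$$
Then $r(\lambda)\le M(\lambda)\le2\mathcal N(\lambda)$. It suffices to prove, for all $\lambda>0$, that
$$\mathcal N_x(\lambda)\le C_\beta\max\{1,r(\lambda)\}^{\beta-1}M(\lambda)\prod_ih_i(x_i). \tag{9}$$

We use induction on $d$. For $d=0$ we have $\mathcal H=\mathbb R$, $\Sigma=1$ and $\mathcal N_x(\lambda)=1/(1+\lambda)\le M(\lambda)$. In any dimension, if $r(\lambda)=0$, then $M(\lambda)=1/\lambda\ge\mathcal N_x(\lambda)$. So assume $d\ge1$ and $r(\lambda)\ge1$.

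*Removing one coordinate.* Write $x=(x_1,x')$ and $\Sigma=\Sigma_1\otimes\Sigma'$. Primes denote quantities for the last $d-1$ coordinates, and $\theta_k$ are the eigenvalues of $\Sigma_1$.

Let $\xi$ be the spectral measure of $\Sigma'$ at the unit vector $K'_{x'}$. It is a probability measure, and
$$\mathcal N'_{x'}(u)=\int\frac{d\xi(z)}{z+u}.$$
The operator $\Sigma'$ is injective, because its RKHS consists of continuous functions and $\rho'$ has full support. Thus $\xi$ has no mass at zero, and the tensor structure gives
$$\mathcal N_x(\lambda)=\int\frac1z\,\mathcal N^{(1)}_{x_1}(\lambda/z)\,d\xi(z).$$

Let $\ell=\#\{k:\theta_k\|\Sigma'\|\ge\lambda\}\ge1$ and $y=\sum_{k>\ell}\theta_k/\lambda$. Apply Proposition 4 inside the integral, with this same $\ell$ for every $z$. Since $z^{-1}p_k(\lambda/z)=(z+\lambda/\theta_k)^{-1}$, we obtain
$$\mathcal N_x(\lambda)\le h_1(x_1)\Big[\sum_{k\le\ell}\Delta_k\,\mathcal N'_{x'}(\lambda/\theta_k)+C_\beta\ell^{\beta-1}y\Big]. \tag{10}$$

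*Closing the induction.* For $k\le\ell$, put $a_k=r'(\lambda/\theta_k)\ge1$ and $b_k=M'(\lambda/\theta_k)$. Both sequences are nonincreasing. The eigenvalues of $\Sigma$ are the products $\theta_k\eta_j'$. For $k>\ell$ all these products are below $\lambda$, and $\sum_j\eta_j'=1$. Hence
$$r(\lambda)=\sum_{k\le\ell}a_k\ge\ell,\qquad M(\lambda)=\sum_{k\le\ell}b_k+y.$$
Insert the induction hypothesis into (10), use $h_i\ge1$, and apply Proposition 5:
$$\mathcal N_x(\lambda)\le C_\beta\Big[\sum_{k\le\ell}\Delta_ka_k^{\beta-1}b_k+\ell^{\beta-1}y\Big]\prod_ih_i(x_i)\le C_\beta\,r(\lambda)^{\beta-1}M(\lambda)\prod_ih_i(x_i).$$
This is (9), with the same constant. ∎

**Proof of Corollary 1.** For (a), Proposition 1 gives Assumption 3 with $\beta=2$ and $h_i\equiv1$.

For (b), a weighted geometric mean of the two bounds in Proposition 1 gives
$$\tau_{V,\rho_i}(t)\le k^{1+\varepsilon}\min(t,1-t)^{\varepsilon-1}.$$
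Take $\beta=1+\varepsilon$ and $h_i(t)=\min(t,1-t)^{\varepsilon-1}$. Then $w(x)\prod_ih_i(x_i)=Z_\varepsilon^d$.

For (c), the leverage equals one when $k=1$, because $|e^{\mathrm i\omega t}|=1$. For $k\ge2$ it is at most $k^2/b\le k^{2+\log_2(1/b)}$. So Assumption 3 again holds with $h_i\equiv1$. ∎

**Proof of Theorem 2.** Put
$$\Sigma_\lambda=\Sigma+\lambda,\qquad B=\Sigma\Sigma_\lambda^{-1},\qquad z_x=\Sigma_\lambda^{-1/2}K_x,\qquad\hat\Sigma=\frac1n\sum_jw(x_j)K_{x_j}\otimes K_{x_j}.$$

*Concentration.* For $x\sim\rho^{tr}$, the operator $Y=B-w(x)z_x\otimes z_x$ is centered. It satisfies $\|Y\|\le L$ and $\mathbb EY^2\preceq LB$. Raising the top eigenvalue of $LB$ to $L$ gives a majorant $W$ with $\|W\|=L$ and $\operatorname{Tr}W\le L(s+1)$. By Proposition 8 with $t=1/2$, with probability at least $1-\delta/2$,
$$\hat\Sigma+\lambda\succeq\tfrac12\Sigma_\lambda. \tag{11}$$

*Part (a).* Let $f_\lambda$ attain $\mathcal A_\lambda(g)$. Then $(\hat\Sigma+\lambda)(\hat f_{\mathcal H}-f_\lambda)=R$, where
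$$R=\frac1n\sum_jw(x_j)\big(y_j-f_\lambda(x_j)\big)K_{x_j}-\lambda f_\lambda.$$
The first-order condition for $f_\lambda$ gives $\mathbb ER=0$. By independence,
$$\mathbb E\|\Sigma_\lambda^{-1/2}R\|_{\mathcal H}^2\le\frac1n\Big(L\|g-f_\lambda\|_\rho^2+\sigma^2\int w(x)\mathcal N_x(\lambda)\,d\rho(x)\Big).$$
Expand the quadratic objective around $f_\lambda$. On the event (11),
$$\|\hat f_{\mathcal H}-g\|_\rho^2\le\mathcal A_\lambda(g)+\|\Sigma_\lambda^{1/2}(\hat f_{\mathcal H}-f_\lambda)\|_{\mathcal H}^2\le\mathcal A_\lambda(g)+4\|\Sigma_\lambda^{-1/2}R\|_{\mathcal H}^2.$$
Markov's inequality at level $\delta/2$ proves (a).

*Part (b).* Apply (11) to the centers. A function $f\perp\mathcal H_m$ vanishes at all of them, so (11) implies $\|f\|_\rho^2\le\lambda\|f\|_{\mathcal H}^2$. If $P$ is the projection onto $\mathcal H_m$, then
$$\|Pf_\lambda-g\|_\rho^2+\lambda\|Pf_\lambda\|_{\mathcal H}^2\le2\|f_\lambda-g\|_\rho^2+2\lambda\|(I-P)f_\lambda\|_{\mathcal H}^2+\lambda\|Pf_\lambda\|_{\mathcal H}^2\le2\mathcal A_\lambda(g).$$
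By Definition 1, the leverage scores of the RKHS $\mathcal H_m$ are at most those of $\mathcal H$. Condition on the centers and apply (a) to $\mathcal H_m$. ∎

## C Proofs of the lower bounds

Call $f$ *$s$-representable* in $\mathcal K$ if $\mathcal A_\lambda(f)$ can be made arbitrarily small by choosing $K\in\mathcal K$ and $\lambda>0$ with $\mathcal N(\lambda)\le s$.

**Proposition 6 (Hidden peaks).** *Let $(f_j)$ be a measurable family of $s$-representable polynomials with $\|f_j\|_\rho=1$. Let $J$ be a random index, and put $G(x)=\mathbb Ef_J(x)^2$. Suppose that, for every $j$,*
$$\Big(\int|f_j|\,d\rho\Big)^2\le a,\qquad\int f_j^2G\,d\rho\le b.$$
*Then every universal scheme uses at least $c/(ab)$ labels.*

*Proof.* Let $\zeta=1/15$, $H=\zeta^3/(ab)$ and $E_j=\{f_j^2>HG\}$. By Markov's inequality, $\mathbb P(x\in E_J)\le1/H$ for every $x$.

Outside $E_j$, either $|f_j|\le\zeta/\sqrt a$ or $G>b/\zeta$. Each of these two sets has mass at most $\zeta$ under $f_j^2\,d\rho$. So $g_j=f_j\mathbf 1_{E_j}$ satisfies
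$$\|g_j-f_j\|_\rho^2\le2\zeta,\qquad\|g_j\|_\rho^2\ge1-2\zeta.$$
Choose an admissible pair $(K_j,\lambda_j)$ with $\mathcal A_{\lambda_j}(f_j)\le\zeta$. Then $\mathcal A_{\lambda_j}(g_j)\le6\zeta$.

Suppose $n<H/3$, and run the scheme on the zero function. Its queries are independent of $J$. Hence, for some $j$, they meet $E_j$ with probability less than $1/3$.

Now use the same random seed on $(0,K_j,\lambda_j)$ and $(g_j,K_j,\lambda_j)$. With positive probability, both runs succeed and the first misses $E_j$. The two runs then see identical labels and return the same function. Success on the zero function forces this function to vanish almost everywhere. Success on $g_j$ then gives $1-2\zeta\le12\zeta$, which is false. ∎

The next lemma is a form of the flat limit of Gaussian kernels [13]. We use the expansion $K(x,x')=\sum_\nu\psi_\nu(x)\psi_\nu(x')$ of (1), see [18], where
$$\psi_\nu(x)=e^{-\sum_i\kappa_ix_i^2}\prod_i\frac{(2\kappa_i)^{\nu_i/2}x_i^{\nu_i}}{\sqrt{\nu_i!}}. \tag{12}$$

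**Lemma 1.** *Let $f$ be a polynomial in the variables $(x_i)_{i\in T}$, of degree at most $k_i\ge1$ in $x_i$. Then $f$ is $s$-representable in the class (1) whenever*
$$s\ge1+\prod_{i\in T}e(k_i+1).$$

*Proof.* Let $q=|T|$. For multi-indices supported on $T$, put $|\nu|_*=\sum_i\nu_i/k_i$ and $\Lambda=\{\nu:|\nu|_*\le q\}$. Let $q'>q$ be the smallest value of $|\nu|_*$ outside $\Lambda$. For $0<\theta<1$, choose
$$\kappa_i=\theta^{1/k_i}\ \ (i\in T),\qquad\kappa_i=0\ \ (i\notin T),\qquad\lambda=\theta^{(q+q')/2}.$$

As $\theta\to0$, the function $f_\theta=f\,e^{-\sum_i\kappa_ix_i^2}$ tends uniformly to $f$. It is a combination of the $\psi_\nu$ with $\nu\in\Lambda$, and $\|f_\theta\|_{\mathcal H}^2=O(\theta^{-q})$. Hence $\mathcal A_\lambda(f)\to0$.

By (12), the integral operator is the sum of a positive operator of rank at most $|\Lambda|$ and a positive operator of trace at most $e^{2q}\theta^{q'}$. Its eigenvalues beyond the first $|\Lambda|$ thus sum to $o(\lambda)$, so $\mathcal N(\lambda)\le|\Lambda|+o(1)$. Finally,
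$$|\Lambda|\le\sum_\nu e^{q-|\nu|_*}=\prod_{i\in T}\frac{e}{1-e^{-1/k_i}}\le\prod_{i\in T}e(k_i+1).\qquad∎$$

**Proof of Theorem 3.** Define the polynomial $F_k$ of degree $k-1$ by
$$F_k(\sin^2\varphi)=\frac{\sin^2(k\varphi)}{k^2\sin^2\varphi}.$$
It satisfies $F_k(0)=1$ and $0\le F_k(t)\le\min\{1,1/(k^2t)\}$ on $[0,1]$.

*A boundary peak.* We have $\int_0^1F_k^2\le2/k^2$. Expansion in Legendre polynomials gives $P(0)^2\le(\deg P+1)^2\|P\|_2^2$ for every polynomial $P$, so $\|F_k^2\|_2\ge1/(2k)$. Thus $u=F_k^2/\|F_k^2\|_2$ satisfies
$$\|u\|_2=1,\qquad\|u\|_1^2\le16/k^2,\qquad u^2\le4k^2.$$

*A movable peak.* Let $D=\lfloor s/(12(6k)^p)\rfloor\ge1$ and $y\in[0,1]$. The function $F_D((t-y)^2)$ is at most $\min\{1,(D(t-y))^{-2}\}$. Its integral in either variable is therefore at most $4/D$.

If $|t-y|\le1/(2D)$, then $\varphi=\arcsin|t-y|\le\pi/(4D)$, and the function is at least $8/\pi^2$. Its squared $L^2[0,1]$ norm in $t$ is thus at least $1/(4D)$. Its normalization $v_y$ satisfies
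$$\|v_y\|_2=1,\qquad\|v_y\|_1^2\le64/D,\qquad\int_0^1v_y(t)^2\,dy\le16.$$

*The family.* Choose $p$ disjoint blocks of $k^2$ coordinates among the first $d-1$. Independently, draw $i_l$ uniformly from block $l$ and $y$ uniformly from $[0,1]$. Set
$$f_J(x)=v_y(x_d)\prod_{l=1}^pu(x_{i_l}),\qquad J=(y,i_1,\dots,i_p).$$
Each $f_J$ has unit norm. Apply Lemma 1 with degree bounds $2D-1$ and $2k-1$. Since $1+6D(6k)^p\le s$, each $f_J$ is $s$-representable.

In Proposition 6 we may take $a=(64/D)(16/k^2)^p$. The integral $\int f_j^2G\,d\rho$ factors over the blocks and the last coordinate. Each block contributes
$$\frac{\int u^4+k^2-1}{k^2}\le5,$$
and the last coordinate contributes at most $16$. So we may take $b=16\cdot5^p$. Since $D\ge s/(24(6k)^p)$,
$$n\ge c\,D\,(k^2/80)^p\ge c'\,s\,(k/480)^p.\qquad∎$$

**Proof of Corollary 3.** All upper bounds follow from (3).

For (a), apply Theorem 3 with $p=1$ and $k=\lfloor s/72\rfloor$.

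For (b), fix $k>480$ and take $p=\lfloor\log(s/12)/\log(6k)\rfloor$. Eventually $d>pk^2$, so
$$\liminf\frac{\log n^*(s,d)}{\log s}\ge1+\frac{\log(k/480)}{\log(6k)}.$$
Now let $k\to\infty$.

For (c), the choice $p=0$ gives $n^*\ge cs$ in every dimension. If $d\ge\zeta\log s$ along a subsequence, take $k=960$ and $p=\lfloor\zeta'\log s\rfloor$, with $\zeta'>0$ small enough for Theorem 3 to apply. Along that subsequence $n^*\ge cs2^p$, which is not $s^{1+o(1)}$. ∎

**Proof of Proposition 2.** Let $k=\lfloor s\rfloor-2$. Take disjoint coordinate blocks of equal size, and let $S_j$ be the centered, unit-variance sum over block $j$. Put $f_j=S_j^k/\|S_j^k\|_\rho$.

The proof of Lemma 1 applies in the single bounded variable $S_j$, with $\Lambda=\{0,\dots,k\}$. It gives $\mathcal N(\lambda)\le k+1+o(1)$, so $f_j$ is $s$-representable in the stated class.

As the block size grows, the absolute moments of $S_j$ converge to those of a standard Gaussian. Hence
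$$\Big(\int|f_j|\,d\rho\Big)^2\longrightarrow\frac{\Gamma((k+1)/2)^2}{\sqrt\pi\,\Gamma(k+1/2)}\le C2^{-k},$$
where the inequality follows from Stirling's formula. Fix a large block size, take at least $\int f_j^4\,d\rho$ blocks, and let $J$ be uniform. Proposition 6 applies with $a=C'2^{-k}$ and $b=2$. ∎

**The estimate in Example 1.** Let $\gamma=1/9$. The map $A\mapsto\operatorname{Tr}A^\gamma$ is subadditive on positive operators [16]. By (12),
$$\operatorname{Tr}\Sigma_i^\gamma\le\sum_{k\ge0}\big((2\kappa_i)^k/k!\big)^\gamma\le1+C\kappa_i^\gamma.$$
Since $\sum_i\kappa_i^\gamma\le\sum_{i\ge1}i^{-10/9}<\infty$, we get $\mathcal N(\lambda)\le\lambda^{-\gamma}\prod_i\operatorname{Tr}\Sigma_i^\gamma\le C\lambda^{-\gamma}$.

## D Known results

**Proposition 7 (Kós [12], Erdélyi [8]).** *There is an absolute constant $C$ such that every $f(t)=\sum_{j=1}^kc_je^{\mathrm i\omega_jt}$ with real frequencies satisfies*
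$$|f(0)|^2\le Ck^2\int_0^1|f|^2.$$

**Proposition 8 (Operator Bernstein inequality, [19, Theorem 7.3.1] and [14]).** *Let $Y_1,\dots,Y_n$ be i.i.d. centered self-adjoint Hilbert–Schmidt operators on a separable Hilbert space. Suppose $\|Y_1\|\le L$ and $\mathbb EY_1^2\preceq W$, where $W\ne0$ is trace class. Then, for $t\ge\sqrt{\|W\|/n}+L/(3n)$,*
$$\mathbb P\Big(\Big\|\frac1n\sum_jY_j\Big\|>t\Big)\le C\,\frac{\operatorname{Tr}W}{\|W\|}\exp\Big(-\frac{nt^2}{2\|W\|+2Lt/3}\Big).$$
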